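# Model-free inference on the association of two interval-censored event times under limited follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** When two events are assessed at the same visits and nobody is followed for longer than $L$, the joint distribution function of the event times is seen only through its margins and on the band $|s-t|\le L$. We show that the laws sharing this information have a least and a greatest member, both explicit. These give sharp bounds on Pearson's correlation, Kendall's tau and Spearman's rho. We construct confidence limits that cover the bounds in finite samples, assuming only that the visits are independent of the event times.

We then determine how close a valid limit can come to its bound. Suppose that there are two visits per subject, and that the visit times and the event times have densities bounded above and below. At each such law, however smooth, the best upper limit misses by order $n^{-1/5}$ for all three measures. Under an additional nondegenerate unimodality condition, the best lower limit for Pearson's correlation misses by order $n^{-1/3}$. If a positive fraction of subjects completes the full follow-up, the last rate becomes $n^{-1/2}$ and the first is unchanged. One procedure attains all these rates.

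*Key words and phrases:* Concordance order, Honest confidence interval, Interval censoring, Partial identification.

## 1. Introduction

In many cohort studies the onset of a condition can only be placed between two clinic visits. When two conditions are monitored, a basic question is how strongly their ages of onset are associated. Ideally it should be answered without choosing a model for the dependence.

Most available methods do choose one. Wang and Ding (2000) and Sun et al. (2006) estimated the parameter of a copula. Betensky and Finkelstein (1999) and Bogaerts and Lesaffre (2008) obtained Kendall's tau from a fitted joint distribution. For a single common visit, Ding and Wang (2004) tested independence and Jewell et al. (2005) estimated identifiable functionals. Nonparametric theory for the whole joint distribution, as in Wu and Zhang (2012) and Groeneboom (2013), requires inspection times that fill a rectangle.

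Wu, Zhang and Zhou (2022) gave a model-free treatment of association with bivariate interval-censored data. They established root-$n$ normality and efficiency for a spline estimator of $\rho=\iint(F-F_1F_2)$, and they posed inference on the correlation coefficient as an open problem. Their theory needs the inspection times of the two events to have a joint density bounded below across the whole age range. Their application to the PREDICT-HD study shows how demanding this is. The integral runs over ages 20 to 80, but the study lasted 12 years, so nobody was assessed for one impairment at 30 and for the other at 70. The same difficulty arises in every cohort whose follow-up is shorter than its age range.

Such data reveal $F$ only near the diagonal. Bounds on a copula with a known diagonal go back to Bertino (1977) and Fredricks and Nelsen (1997). In that problem a least copula exists, but a greatest one generally does not; see Nelsen et al. (2004) and Kokol Bukovšek et al. (2024). Tankov (2011) bounded a copula known on an arbitrary set, although those bounds need not be attained. Wang and Wells (2000) bounded Kendall's tau when right censoring hides the tail. We know of no earlier sharp bounds, or optimality theory for confidence limits, under interval censoring with limited follow-up.

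This paper supplies both. A band of positive width turns out to determine the margins of each of the two unobserved pieces of the law. Identification thereby reduces to coupling two ordered random variables, a problem solved by Rogers (1999), Arnold et al. (2020) and Nutz and Wang (2022).

The two resulting bounds behave differently. The lower bound depends on the values of $F$ along the edge of the band, whereas the upper bound depends on a derivative across that edge. We relate the attainable accuracy to two explicit functions of the follow-up distribution. In particular, if the law has positive density near a point of the edge, then no two-visit design allows a valid upper limit to approach its bound faster than $n^{-1/4}$.

Section 2 defines the extremal laws and the confidence limits. Section 3 states the theorems. Section 4 works out an example, and Section 5 discusses what remains open. All proofs are in the supplementary material at the end.

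## 2. Method

### 2.1 The Data and the Extremal Laws

Rescale the age range to $(0,1)$ and clip the event times to $[0,1]$, which does not change the data. Let $P$ be the law of $T=(T_1,T_2)$, with distribution function $F$ and margins $F_1,F_2$. Atoms are allowed. A superscript $Q$ marks the corresponding quantity for another law $Q$ on $[0,1]^2$.

There are $n\ge2$ independent and identically distributed subjects. Each has finitely many visits in $(0,1)$, independent of $T$. A visit at age $v$ records $1\{T_1\le v\}$ and $1\{T_2\le v\}$. Let $U$ and $V$ be the first and last visits. The follow-up length $W=V-U$ has law $G$ and satisfies $W\le L$ for a known $L\in(0,1)$. Put $\ell=1-L$.

For independent $T\sim P$ and $T'\sim R$, write
$$\langle P,R\rangle=E\{\operatorname{sgn}(T_1-T_1')\operatorname{sgn}(T_2-T_2')\}.$$
The symbol $\theta$ stands for any of
$$\rho=\int_0^1\!\!\int_0^1(F-F_1F_2)=\operatorname{Cov}(T_1,T_2),\qquad r=\operatorname{Corr}(T_1,T_2),$$
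$$\tau=\langle P,P\rangle,\qquad \rho_S=3\langle P,P_1\otimes P_2\rangle .$$
Here $P_1,P_2$ are the marginal laws, and $r=0$ if a variance vanishes.

Let $\mathcal I(P)$ be the set of laws $Q$ that have the margins of $P$ and satisfy $F^Q(s,t)=F(s,t)$ for $|s-t|\le L$. All its members generate the same distribution of the data. Conversely, suppose that the support of $(U,V)$ is all of $\{0\le u\le v\le\min(1,u+L)\}$. A law generating the same data then agrees with $P$ on a dense subset of the band and of each margin. It belongs to $\mathcal I(P)$ by right continuity, so $\mathcal I(P)$ is then exactly the identified set.

Define
$$H_1(s,t)=P(T_1\le s,\ T_2>t),\qquad h_1(s)=H_1(s,s+L),$$
$$A_1(s)=P(T_1\le s,\ T_2\ge T_1+L),\qquad B_1(s)=P(T_2\le s+L,\ T_2\ge T_1+L).$$
Define $H_2,h_2,A_2,B_2$ by exchanging $T_1$ and $T_2$. Then
$$h_j=A_j-B_j,\qquad F(s,t)=F_1(s)-H_1(s,t),\qquad F(t,s)=F_2(s)-H_2(s,t).$$
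Let $F^-$ and $F^+$ equal $F$ on the band. Off the band, define them through the last two identities, with $H_j$ replaced by
$$H_j^-(s,x+L)=\inf_{s\le u\le x}h_j(u),\qquad H_j^+(s,x+L)=\{A_j(s)-B_j(x)\}_+,\qquad 0\le s\le x\le \ell. \tag{2.1}$$

These formulas have a queueing interpretation. A subject with $T_2\ge T_1+L$ arrives at time $T_1$ and departs at time $T_2-L$. The band reveals the cumulative arrivals $A_1$ and departures $B_1$, but not the order of service. First come, first served gives $F^+$, and last come, first served gives $F^-$. These disciplines are known to minimize and maximize the variance of the waiting time (Kingman, 1962; Tambouratzis, 1968).

### 2.2 A Finite-Sample Confidence Set

Fix $\alpha\in(0,1/2)$. For $\mathbf t=(t_1,t_2)$, we use the indicators
$$y_1(u,v;\mathbf t)=1\{t_1\le u,\ t_2>v\},\qquad y_2(u,v;\mathbf t)=1\{t_2\le u,\ t_1>v\},$$
together with $1\{t_j>u\}$ and $1\{t_j>v\}$ for $j=1,2$. For each such indicator $y$, its value $Y_i$ for subject $i$ at $(U_i,V_i)$ is observed.

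Take an indicator $y$, target functions $\xi_x(\mathbf t)$ indexed by $x\in\mathcal X\subset[0,1]$, and weights $c\in\mathbb R^n$. With $z^2=\frac12\log(48/\alpha)$, define
$$e(c,\xi)=\sup_{x\in\mathcal X,\ \mathbf t\in[0,1]^2}\Big|\sum_i c_i1\{U_i\le x\}\,y(U_i,V_i;\mathbf t)-\xi_x(\mathbf t)\Big|+z\|c\|_2 .$$
The associated constraint on a candidate law $Q$ is
$$\sup_{x\in\mathcal X}\Big|\sum_i c_i1\{U_i\le x\}Y_i-E_Q\,\xi_x(T)\Big|\le e(c,\xi). \tag{2.2}$$
For a single target we take $\mathcal X=\{1\}$. Balancing worst-case bias against noise in this way follows Donoho (1994) and Armstrong and Kolesár (2018).

Below, "minimize" means to come within $1/n$ of the infimum. Searching a countable dense set suffices, so the choices can be made measurable. Let $\mathcal W=\{2^{-k}L:k\ge1\}$.

**Step 1 (inside the band).** For $w\in\mathcal W$, consider the boxes
$$kw<U\le(k+1)w,\qquad k'w\le W\le(k'+1)w,$$
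for integers $k,k'\ge0$ with $(k'+1)w\le L$ and $(k+k'+2)w\le1$. There are at most $w^{-2}$ boxes. Let $N(w)$ be the smallest number of subjects in a box, and put $z_w^2=\frac12\log\{16/(\alpha w^2)\}$.

Choose $\hat w_1$ to minimize $w+z_wN(w)^{-1/2}$, taking $L/2$ if this is always infinite. For each box $b$ at this scale, containing $N_b$ subjects, require
$$\Big|\sum_{i\in b}\{Y_i-E_Q\,y(U_i,V_i;T)\}\Big|\le z_{\hat w_1}N_b^{1/2} \tag{2.3}$$
for the four indicators $y_1$, $y_2$, $1\{t_1>u\}$ and $1\{t_2>u\}$.

**Step 2 (across the edge).** For $w\in\mathcal W$ and a probability density $K$ on $[L-w,L]$, put
$$\xi^K_x(\mathbf t)=\int_0^x1\{t_1\le u\}K(t_2-u)\,du,\qquad x\in[0,\ell].$$
Using $y_1$, choose $(w,K,c)$ to minimize $w+e(c,\xi^K)$, and call the selected width $\hat w_2$. Impose (2.2), and impose it again with the two events exchanged.

**Step 3 (moments).** Use the first $\lfloor n/2\rfloor$ subjects as a pilot sample. Let $\tilde N(w)$ count those with $W_i\ge L-w$, and let $\tilde w$ be the least $w\in(0,1]$ with $w^2\tilde N(w)\ge1$. Divide $(0,\ell)$ into $\lceil\tilde w^{-2/3}\rceil$ equal bins. On each bin, let $\tilde h_j$ be the average of the indicator $y_j$ over pilot subjects with $U_i$ in the bin and $W_i\ge L-\tilde w$. An empty average is zero.

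For $s<x$, let $\sigma_j=\sigma_j(s,x)$ equal $s$ if $\tilde h_j(s)\le\tilde h_j(x)$, and $x$ otherwise. Define
$$\zeta_j(\mathbf t)=\int_0^L\!\!\int_0^{1-g}y_j(u,u+g;\mathbf t)\,du\,dg+\iint_{0<s<x<\ell}y_j(\sigma_j,\sigma_j+L;\mathbf t)\,ds\,dx .$$
Impose (2.2) for the following ten single targets, where $j,k\in\{1,2\}$:

- $\zeta_j$, with indicator $y_j$;
- $(t_j\wedge\frac12)^k$, with indicator $1\{t_j>u\}$;
- $t_j^k-(t_j\wedge\frac12)^k$, with indicator $1\{t_j>v\}$.

In each case, minimize $e$ over weights that vanish on the pilot sample. Learning a valid linear bound from a separate sample is an idea also used by Ji et al. (2023).

Let $\mathcal C_n$ be the set of laws satisfying all these constraints, which are linear in $Q$. The confidence limits are
$$\hat\theta^-=\inf_{Q\in\mathcal C_n}\theta(Q),\qquad \hat\theta^+=\sup_{Q\in\mathcal C_n}\theta(Q),$$
with $\inf\emptyset=1$ and $\sup\emptyset=-1$. Apart from the data, the construction uses only $L$ and $\alpha$.

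## 3. Main Theorems

The first two theorems need no regularity conditions.

**Theorem 1.** *Let $P$ be any law on $[0,1]^2$.*

*(a) A law $Q$ belongs to $\mathcal I(P)$ if and only if the measures $Q$ and $P$ agree on $\{|t_1-t_2|<L\}$, and $A_j^Q=A_j$ and $B_j^Q=B_j$ for $j=1,2$.*

*(b) The functions $F^-$ and $F^+$ are distribution functions of laws $P^-,P^+\in\mathcal I(P)$. Every $Q\in\mathcal I(P)$ satisfies $F^-\le F^Q\le F^+$.*

*(c) The values of $\theta$ on $\mathcal I(P)$ form exactly the interval $[\theta^-,\theta^+]$, where $\theta^\pm=\theta(P^\pm)$. If the margins are continuous, then $\rho^-=\rho^+$ if and only if $P(|T_1-T_2|>L)=0$.*

**Theorem 2.** *For every $P$, every visit distribution as in Section 2.1 and every $n\ge2$,*
$$\Pr\{\mathcal I(P)\subset\mathcal C_n\mid\text{visit times}\}\ge1-\alpha .$$
*On this event, $[\theta^-,\theta^+]\subset[\hat\theta^-,\hat\theta^+]$ for all four measures.*

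To study accuracy we use the following conditions, in which $c_0$ and $M$ are positive constants.

**Regularity Conditions:**

C1. Given $W=g$, the entry age $U$ has a density $f(u\mid g)\ge c_0$ on $(0,1-g)$. Also $\Pr(W\le1/2)\ge c_0$.

C2. The margins are $M$-Lipschitz on $[0,1)$ and have variances at least $c_0$. For all $w>0$, $P(L-w\le|T_1-T_2|<L)\le Mw$.

C3. Each $h_j$ is unimodal, meaning $h_j(u)\ge h_j(s)\wedge h_j(x)$ for $0<s\le u\le x<\ell$. For all $\epsilon>0$, the set $\{(s,x)\in(0,\ell)^2:0<|h_j(s)-h_j(x)|\le\epsilon\}$ has area at most $M\epsilon^{3/4}$.

C4. For some $s_0\in(0,\ell)$, $P$ is at least $c_0$ times Lebesgue measure on a neighborhood of $(s_0,s_0+L)$. Any intermediate visits are at distance at least $c_0$ from $U$ and $V$.

In the rest of this section, statements about $\tau$ and $\rho_S$ also require both margins to be atomless. Statements about $\rho$ and $r$ allow atoms at 0 and 1, that is, events outside the age range.

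A density bounded above and below on the square satisfies C2 and the first part of C4. Condition C3 holds if each $h_j$ is twice continuously differentiable up to the endpoints and its only critical point is a maximum with $h_j''<0$. The area in question is then $O\{\epsilon\log(1/\epsilon)\}$.

The follow-up distribution enters through three nondecreasing functions:
$$p(w)=G[L-w,L],\qquad S(w)=\min_a\int_{[L-w,L]}(g-a)^2\,G(dg),\qquad q(w)=\inf_{0\le a\le L-w}G[a,a+w].$$
The first measures how many subjects reach the edge of the band. The second measures the spread of their follow-up lengths. The third measures coverage of the interior.

**Theorem 3.** *Assume C1 and C2, and let $w_1,w_2,w_3\in(0,L/2]$. The following hold with $C$ depending only on $L,\alpha,c_0,M$.*

*(a) If $nw_1^3q(w_1)\ge\log(1/w_1)$, then $E(\theta^--\hat\theta^-)_+\le Cw_1$.*

*(b) If in addition $nw_2^2S(w_2)\ge1$, then $E(\hat\theta^+-\theta^+)_+\le C(w_1+w_2)$.*

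*(c) If C3 holds, $nw_3^2p(w_3)\ge1$ and $nw_3q(w_3)\ge1$, then $E(\theta^--\hat\theta^-)_+\le Cw_3$ for $\theta\in\{\rho,r\}$.*

Call a statistic $\hat\theta$ an *honest upper limit* if $\Pr_Q\{\hat\theta\ge\theta(Q)\}\ge1-\alpha$ for every $Q$, under the given visit distribution. Define honest lower limits similarly. The limits $\hat\theta^\pm$ are honest by Theorem 2.

The next theorem shows that the conditions on $S$ and $p$ in Theorem 3 are necessary. In the spirit of Donoho (1988) and Low (1997), it applies at each fixed law rather than only in a worst case.

**Theorem 4.** *Assume C4. There are $c,w_0>0$, depending only on $P,L,\alpha,c_0$, such that the following hold for all $n$ and all $w\le w_0$.*

*(a) If $nw^2S(w)\le1$, every honest upper limit satisfies $\Pr_P(\hat\theta\ge\theta^++cw)\ge1/2$.*

*(b) If $nw^2p(w)\le1$, every honest lower limit for $\rho$ or $r$ satisfies $\Pr_P(\hat\theta\le\theta^--cw)\ge1/2$.*

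*(c) Suppose that $h_1(u)\ge h_1(s_0)+c_0|u-s_0|$ near $s_0$. Then the conclusion of (b) holds whenever $nw^2\Pr(|U-s_0|\le w,\ |V-s_0-L|\le w)\le1$.*

*These statements remain true if honesty is required only over laws with the margins of $P$.*

The two theorems match for the usual designs.

**Corollary 1.** *Assume C1, C2 and C4. The smallest values of $E_P(\hat\theta-\theta^+)_+$ over honest upper limits, and of $E_P(\theta^--\hat\theta)_+$ over honest lower limits, have the orders in Table 1. The limits $\hat\theta^\pm$ attain these orders.*

Table 1: Optimal distance between a confidence limit and its bound

| Law of the follow-up length | Upper limit ($\rho,r,\tau,\rho_S$) | Lower limit ($\rho,r$, under C3) |
|---|---|---|
| Density bounded above and below on $(0,L)$ | $n^{-1/5}$ | $n^{-1/3}$ |
| The same, plus an atom at $L$ | $n^{-1/5}$ | $n^{-1/2}$ |
| Density of order $(L-g)^{\beta-1}$ on $(0,L)$, $\beta>0$ | $n^{-1/(4+\beta)}$ | $n^{-1/(2+\beta)}$ |

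There are three further consequences.

First, $S(w)\le w^2$ for every $G$. Under C4, therefore, no follow-up distribution permits an upper limit that converges faster than $n^{-1/4}$.

Second, C3 cannot be dropped. Suppose that C1, C2 and C4 hold, that $G$ is as in the first row, and that $(U,V)$ has a bounded density. Theorem 3(a) gives the rate $(\log n/n)^{1/4}$ for all four lower limits. Theorem 4(c) shows that, for $\rho$ and $r$, this is sharp up to the logarithm when $h_1$ has a V-shaped minimum at $s_0$.

Third, the results cover scheduled visits. If $W$ is uniform on $\{L/J,2L/J,\dots,L\}$, then under C1, C2 and C4 the optimal upper limit exceeds $\theta^+$ by order $J^{-1}+n^{-1/5}$. The first term is the identification lost between the scheduled gaps.

## 4. An example

Let $T_1$ and $T_2$ be independent and uniform. On $[0,\ell]$,
$$A_j(s)=\ell s-s^2/2,\qquad B_j(s)=s^2/2,\qquad h_j(s)=s(\ell-s).$$
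Thus C2, C3 and the first part of C4 hold.

The integral of $H_j(s,x+L)=s(\ell-x)$ over $0<s<x<\ell$ is $\ell^4/24$. Integrating over level sets, the corresponding integrals of $H_j^-$ and $H_j^+$ are
$$\frac12\int_0^{\ell^2/4}(\ell^2-4a)\,da=\frac{\ell^4}{16},\qquad \frac{\ell^4}{4}\int_0^1(\sqrt a+\sqrt{1-a}-1)^2da=\Big(\frac{\pi}{16}-\frac16\Big)\ell^4 .$$
Both variances equal $1/12$, so
$$[r^-,r^+]=\Big[-\frac12(1-L)^4,\ \Big(5-\frac{3\pi}{2}\Big)(1-L)^4\Big].$$

Twelve years of follow-up on ages 20 to 80 corresponds to $L=1/5$, and the interval is about $[-0.205,\,0.118]$. Every correlation in this range is produced by a law that no sample size can distinguish from independence. With 30 years of follow-up the interval shrinks to about $[-0.031,\,0.018]$.

This calculation does not contradict the finding of dependence in PREDICT-HD, since dependence inside the band is testable. It shows that a point estimate of a global measure partly reflects how the fitting method fills the unobserved region.

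## 5. Concluding remarks

Under limited follow-up, the model-free answer to how strongly two onset ages are correlated is generally an interval. Its endpoints are explicit and can be covered in finite samples. The rates also inform design. Having a positive fraction of subjects complete the study sharpens the lower limit. Sharpening the upper limit requires variation among the longest follow-up lengths.

The slow rates come from the limit on follow-up. Suppose that $(U,V)$ has a density bounded below on all of $\{0<u<v<1\}$. Then Step 3 with $L=1$ gives an interval for $r$ of expected length $O(n^{-1/2})$ at every law with positive variances. This follows from Lemma 2 and (S3) below, with inverse-density weights.

We have not determined the exact rate of the lower limits for $\tau$ and $\rho_S$. The constants from Hoeffding's inequality are conservative, and we have not studied numerical optimization over $\mathcal C_n$ or performance in moderate samples. Visits that depend on the event history are not covered.

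## Supplementary Material

The constants $C$ and $c$ may change from line to line.

### S1. Proof of Theorem 1

**Lemma 1.** *Let $I=[\epsilon,1-\epsilon]$. Suppose that $F^Q\le F^R+\epsilon$ on $I^2$ and $|F_j^Q-F_j^R|\le\epsilon$ on $I$ for $j=1,2$. Then $\theta(Q)\le\theta(R)+C\epsilon$ holds:*

- *for $\rho$;*
- *for $r$, if one of the laws has both variances at least $c_0$;*
- *for $\tau$ and $\rho_S$, if one of the laws has margins that are $M$-Lipschitz on $\mathbb R$.*

*If $\epsilon=0$, it holds for all four measures without these conditions.*

*Proof.* The measures are bounded, so we may assume that $\epsilon$ is small. Integration gives the claim for $\rho$ and shows that the variances differ by at most $C\epsilon$. The claim for $r$ follows.

For the rank measures, both laws satisfy $F_j(\epsilon)+1-F_j(1-\epsilon)\le C\epsilon$. Moving each coordinate to the nearest point of $I$ therefore extends the hypotheses to $\mathbb R^2$, with $\epsilon'=C\epsilon$. When $\epsilon=0$ the extension is automatic.

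Now write $\operatorname{sgn}(s-T_j)=1\{T_j\le s\}+1\{T_j<s\}-1$. The product of two such signs has four joint indicators with coefficient $1$ and four marginal indicators with coefficient $-1$. Hence
$$\langle Q,R'\rangle\le\langle R,R'\rangle+8\epsilon'\quad\text{for every law }R'.$$
Taking $R'=Q$ and $R'=R$ and using symmetry proves the claim for $\tau$. For $\rho_S$, apply the inequality once to $Q,R$ and once to their product laws, whose distribution functions differ by at most $2\epsilon'$. ∎

*Proof of Theorem 1(a).* Let $D_1=\{t_2\ge t_1+L\}$ and $D_2=\{t_1\ge t_2+L\}$. Put $\nu=Q-P$, and let $\nu_j$ be its restriction to $D_j$.

Suppose that $Q\in\mathcal I(P)$. The distribution function of $\nu$ vanishes on the closed band in $\mathbb R^2$. So $\nu$ vanishes on every half-open rectangle inside the band, and hence on all Borel subsets of the open band.

For $a<b\le a+L$, the rectangle $(a,b]\times(b,\infty)$ has probability $H_1(b,b)-H_1(a,b)$ under both laws. It misses $D_2$ and contains $D_1\cap\{a<t_1\le b\}$. Thus the first margin of $\nu_1$ is zero. By symmetry, the second margin of $\nu_2$ is zero. Since $\nu=\nu_1+\nu_2$ has zero margins, the other two margins vanish as well. This says that $A_j^Q=A_j$ and $B_j^Q=B_j$.

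Conversely, suppose that $\nu=\nu_1+\nu_2$ and each $\nu_j$ has zero margins. Let $|s-t|\le L$. On $D_1$, the inequality $t_2\le t$ implies $t_1\le s$, so
$$\nu_1(t_1\le s,\ t_2\le t)=\nu_1(t_2\le t)=0.$$
The argument for $\nu_2$ is symmetric. Hence $Q\in\mathcal I(P)$.

*(b).* On $D_1$ use the coordinates $X=T_1$ and $X'=T_2-L$. By (a), the restriction of $Q$ to $D_1$ can be any measure $\pi$ on $\{X\le X'\}$ with marginal distribution functions $A_1$ and $B_1$. The restriction to $D_2$ can be chosen separately. For $s\le u\le x$,
$$\{A_1(s)-B_1(x)\}_+\le\pi(X\le s,\ X'>x)\le\pi(X\le u<X')=h_1(u),$$
and the middle term is $H_1^Q(s,x+L)$. This proves the inequalities.

The quantile coupling attains the left side for all $s\le x$. It satisfies $X\le X'$ because $A_1\ge B_1$.

For the right side we use the following result (Arnold et al., 2020; Nutz and Wang, 2022). If $A\ge B$ are distribution functions, there is a coupling on $\{X\le X'\}$ whose distribution function at $s\le x$ equals $A(s)-\inf_{[s,x]}(A-B)$. After scaling by $P(D_1)$, this coupling gives $H_1^-$. The same constructions on $D_2$ complete $P^-$ and $P^+$.

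*(c).* Lemma 1 with $\epsilon=0$ gives $\theta^-\le\theta(Q)\le\theta^+$. Mixtures of $P^-$ and $P^+$ lie in $\mathcal I(P)$ and attain all intermediate values by continuity.

If $P(|T_1-T_2|>L)=0$, then $h_1=h_2=0$ and $F^-=F^+$. Otherwise some rectangle outside the closed band has positive mass. When the margins are continuous, the increasing and decreasing rearrangements of that mass give two different members of $\mathcal I(P)$. Then $F^-\ne F^+$, and right continuity gives $\rho^-<\rho^+$. ∎

### S2. Proof of Theorem 2

Let $\mathcal G$ be generated by all visit times. In Step 3, let it also include the pilot outcomes. The weights and targets are $\mathcal G$-measurable.

**Lemma 2.** *(a) For each constraint (2.2) there is a variable $Z\ge0$ with $\Pr(Z>a\mid\mathcal G)\le2e^{-2a^2}$. The true law $P$ satisfies the constraint when $Z\le z$. Every $Q$ that satisfies the constraint obeys*
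$$\sup_x|E_Q\xi_x-E_P\xi_x|\le(2+Z)\,e(c,\xi).$$

*(b) Fix a target $\xi$ and a function $\varphi$ with*
$$\sup_{x,\mathbf t}\big|E[\varphi(U,V)1\{U\le x\}y(U,V;\mathbf t)]-\xi_x(\mathbf t)\big|\le\epsilon .$$
*Put $c_i=\varphi(U_i,V_i)/n'$ on a fixed set of $n'\ge n/2$ subjects, and $c_i=0$ elsewhere. Then*
$$E\,e(c,\xi)\le\epsilon+C(E\varphi^2/n)^{1/2}.$$

*Proof.* (a) Let
$$Z=\|c\|_2^{-1}\sup_x\Big|\sum_ic_i1\{U_i\le x\}\{Y_i-E_P\,y(U_i,V_i;T)\}\Big|,$$
with $Z=0$ if $c=0$. Order the subjects by $U_i$. Given $\mathcal G$, the summands are independent and centered, with ranges of length $|c_i|$. The tail bound is the maximal form of Hoeffding's (1963) inequality.

Integrating the bias term in $e(c,\xi)$ against $P$ bounds the left side of (2.2) at $P$ by $e(c,\xi)+(Z-z)\|c\|_2$. Both remaining claims follow, since $z\ge1$ implies $\|c\|_2\le e(c,\xi)$.

(b) For fixed $x$ and $\mathbf t$, the function $1\{u\le x\}y(u,v;\mathbf t)$ is the indicator of an axis-parallel rectangle. Rectangles form a VC class. The uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1), with envelope $|\varphi|$, gives
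$$E\sup_{R}\Big|\sum_ic_i1_R(U_i,V_i)-E(\varphi1_R)\Big|\le C(E\varphi^2/n')^{1/2}.$$
Also $E\|c\|_2^2=E\varphi^2/n'$. ∎

The function $\varphi$ may depend on the unknown visit distribution, because it is used only to bound a minimum over weights.

*Proof of Theorem 2.* There are twelve constraints of type (2.2). Given the visits, $P$ violates one of them with probability at most $24e^{-2z^2}=\alpha/2$.

The scale $\hat w_1$ depends only on the visits. By Hoeffding's inequality, $P$ violates (2.3) with conditional probability at most $8\hat w_1^{-2}\exp(-2z_{\hat w_1}^2)=\alpha/2$.

Finally, every constraint depends on $Q$ only through its margins and through $F^Q$ on the closed band. For Step 2, this holds because the band determines the measure $Q(T_1\le u,\ T_2-u\in\cdot)$ on $(0,L]$. Hence $P\in\mathcal C_n$ implies $\mathcal I(P)\subset\mathcal C_n$. ∎

### S3. Proof of Theorem 3

The conditions on $w_1,w_2,w_3$ persist when these numbers increase. At the cost of a factor of two, we may assume that they lie in $\mathcal W$.

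*Proof of (a).* Write $w=\hat w_1$. Let $Z^*$ be the largest value of the left side of (2.3) at $P$, divided by $N_b^{1/2}$, over the four indicators and all nonempty boxes. Hoeffding's inequality and a union bound give $E(Z^*\mid\mathcal G)\le Cz_w$. Put
$$\epsilon_1=\min\{1,\ w+(z_w+Z^*)N(w)^{-1/2}\}.$$

At scale $w_1$, every box has expected count at least
$$c_0nw_1q(w_1)\ge c_0w_1^{-2}\log(1/w_1).$$
By Chernoff's bound, all counts are at least half of the right side, except with probability $Cw_1$. The choice of $\hat w_1$ therefore gives $E\epsilon_1\le Cw_1$.

Suppose that $\epsilon_1<1$, the other case being trivial, and take $Q\in\mathcal C_n$. In every box, the average of $E_Qy-E_Py$ is at most $\epsilon_1$ in absolute value.

For $s\in[w,1-3w]$, some box with $k'=0$ has all its entry ages in $(s-2w,s]$. Another has all of them in $(s,s+2w)$. Monotonicity and C2 give
$$|F_j^Q(s)-F_j(s)|\le C\epsilon_1,\qquad s\in[w,1-3w]. \tag{S1}$$

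Now let $s\le t\le s+L$ lie in $[5w,1-5w]$. Subjects in a box containing $(U,W)=(s,t-s)$ have $|U_i-s|\le w$ and $|V_i-t|\le2w$. By (S1) and C2,
$$|H_1^Q(s,t)-H_1^Q(U_i,V_i)|\le|F_1^Q(s)-F_1^Q(U_i)|+|F_2^Q(t)-F_2^Q(V_i)|\le C\epsilon_1 .$$
The same holds for $P$ and for $H_2$. Averaging over the box gives
$$|H_j^Q(s,t)-H_j(s,t)|\le C\epsilon_1 . \tag{S2}$$

Off the band, $H_j^Q(s,x+L)\le\inf_{[s,x]}h_j^Q$. By (S2), this is at most $H_j^-(s,x+L)+C\epsilon_1$ when $s$ and $x+L$ lie in $[5w,1-5w]$. Thus $F^-\le F^Q+C\epsilon_1$ on $[5w,1-5w]^2$. Lemma 1 gives $\theta^--\theta(Q)\le C\epsilon_1$ uniformly over $\mathcal C_n$, which proves (a).

*Proof of (b).* We first bound the minimum in Step 2. Let $\bar g$ be the mean of $W$ given $W\ge L-w_2$, and define
$$K^*(a)=\frac1{S(w_2)}\int_{[L-w_2,L]}(\bar g-g)1\{g<a\}\,G(dg).$$
This function starts at zero, increases up to $\bar g$, and then decreases to zero. It vanishes outside $[L-w_2,L]$, and
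$$\int K^*=S(w_2)^{-1}\int_{[L-w_2,L]}(\bar g-g)(L-g)\,G(dg)=1.$$
So $K^*$ is a probability density. The function
$$\varphi(u,u+g)=\frac{(\bar g-g)1\{g\ge L-w_2\}}{S(w_2)f(u\mid g)}$$
satisfies Lemma 2(b) for $\xi^{K^*}$ with $\epsilon=0$. Moreover, $E\varphi^2\le1/\{c_0S(w_2)\}\le nw_2^2/c_0$.

Write $w=\hat w_2$, and let $\xi$ and $e$ be the selected target and radius. Let $Z$ be the larger of the two variables from Lemma 2(a). Then $\epsilon_2=w+(2+Z)e$ satisfies $E\epsilon_2\le Cw_2$.

For $0\le s\le x<\ell-w$, the definition of $\xi$ gives the pointwise inequalities
$$1\{t_1\le s,\ s<t_2-L\le x\}\ \le\ \xi_{x+w}(\mathbf t)-\xi_s(\mathbf t)\ \le\ 1\{t_2-t_1\ge L-w,\ s-w\le t_2-L\le x+w\}.$$
Indeed, $u\mapsto K(t_2-u)$ is a probability density on $[t_2-L,\,t_2-L+w]$. On the left event, this whole interval lies in $[s,x+w]$ and to the right of $t_1$. Outside the right event, the integrand vanishes.

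By C2, the right event has $P$-probability at most $B_1(x)-B_1(s)+3Mw$. Lemma 2(a) then gives, for $Q\in\mathcal C_n$,
$$Q(T_1\le s,\ s<T_2-L\le x)\le B_1(x)-B_1(s)+C\epsilon_2 .$$
The left side equals $h_1^Q(s)-H_1^Q(s,x+L)$.

Put $\epsilon=\epsilon_1+\epsilon_2$, and let $s$ and $x+L$ lie in $[5\epsilon,1-5\epsilon]$. Using (S2) and $h_1+B_1=A_1$, we obtain
$$H_1^Q(s,x+L)\ge A_1(s)-B_1(x)-C\epsilon .$$
Also $H_1^Q\ge0$, and the same argument applies to $H_2^Q$. Together with (S1) and (S2), this shows that $F^Q\le F^++C\epsilon$ on $[5\epsilon,1-5\epsilon]^2$. Lemma 1 proves (b).

*Proof of (c).* Write $w=w_3$, and let $J_j(Q)=\iint_{0<s<t<1}H_j^Q$. Since $J_1(Q)+J_2(Q)=\frac12E_Q(T_1-T_2)^2$,
$$\rho(Q)=\tfrac12E_Q(T_1^2+T_2^2)-E_QT_1\,E_QT_2-J_1(Q)-J_2(Q). \tag{S3}$$
Because $s\le\sigma_j\le x$, we have $J_j(Q)\le E_Q\zeta_j$ for every $Q$. By unimodality, $E_P\zeta_j=J_j(P^-)+R_j$, where
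$$R_j=\iint_{0<s<x<\ell}\{h_j(\sigma_j)-h_j(s)\wedge h_j(x)\}\,ds\,dx .$$
We show that $R_j$ and the ten radii of Step 3 have expectation at most $Cw$.

*The pilot error.* The count $\tilde N(w)$ is binomial with mean at least $1/(3w^2)$. Chebyshev's inequality gives $\Pr(\tilde w>3w)\le Cw^2$, so $E\tilde w\le Cw$.

Given the pilot follow-up lengths, each bin has expected count at least $c\tilde w^{-4/3}$ by C1. By C2, the bias of a nonempty bin average is at most $C\tilde w^{2/3}$. The Chernoff and Hoeffding bounds give
$$\eta:=\sup_{(0,\ell)}|\tilde h_j-h_j|\le C\tilde w^{2/3}\{\log(2/\tilde w)\}^{1/2},$$
except with conditional probability $C\tilde w$.

The integrand of $R_j$ is nonzero only if $0<|h_j(s)-h_j(x)|\le2\eta$, and it is then at most $2\eta$. By C3, $R_j\le C\eta^{7/4}$. Since $\frac23\cdot\frac74>1$ and $R_j\le1$, it follows that $ER_j\le CE\tilde w\le Cw$.

*The radii for $\zeta_j$.* Condition on the pilot sample. The image of Lebesgue measure on $\{0<s<x<\ell\}$ under $\sigma_j$ has a density $a_j\le1$ supported on $(0,\ell)$. The second term of $\zeta_j$ is therefore $\int a_j(u)y_j(u,u+L;\mathbf t)\,du$. For every $\mathbf t$, both functions
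$$g\mapsto\int_0^{1-g}y_j(u,u+g;\mathbf t)\,du,\qquad g\mapsto\int a_j(u)y_j(u,u+g;\mathbf t)\,du$$
are 1-Lipschitz on $[0,L]$.

Let $I_k=[kw,(k+1)w]$ for $0\le k<L/w$, and set
$$\varphi(u,u+g)=\frac1{f(u\mid g)}\Big\{\sum_k\frac{w\,1\{g\in I_k\}}{G(I_k)}+\frac{a_j(u)1\{g\ge L-w\}}{p(w)}\Big\}.$$
Lemma 2(b) applies with $\epsilon=2w$ and
$$E\varphi^2\le C\{w/q(w)+1/p(w)\}\le Cnw^2.$$
So the expected radius is at most $Cw$.

*The radii for the marginal moments.* By C1, $U$ has density at least $c_0^2$ on $(0,\frac12)$, and $V$ has density at least $c_0^2$ on $(\frac12,1)$. The eight targets are integrals of $ka^{k-1}1\{t_j>a\}$ over these two intervals. Lemma 2(b) applies with $\epsilon=0$ and a bounded $\varphi$. The expected radii are at most $Cn^{-1/2}\le Cw$.

Lemma 2(a) and (S3) now give a variable $\epsilon_3$ with $E\epsilon_3\le Cw$ such that every $Q\in\mathcal C_n$ satisfies $\rho(Q)\ge\rho^--\epsilon_3$ and has variances within $\epsilon_3$ of those of $P$. This proves (c) for $\rho$ and $r$. ∎

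### S4. Proof of Theorem 4 and Corollary 1

By C4, $h_0:=h_1(s_0)/2>0$. Choose $0<d<\min(c_0,L/2)$ so small that two properties hold.

- The square with center $(s_0,s_0+L)$ and half-side $4d$ lies in the neighborhood of C4, inside $(0,1)^2$ and above the diagonal.
- On $\mathcal T=\{s_0\le s\le x\le s_0+d\}$ we have $A_1(s)-B_1(x)\ge h_0$. This is possible by right continuity.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. Put
$$m(s)=\chi\{(s-s_0)/(2d)\},\qquad \Lambda(s)=\int_0^sm .$$
We take $w_0\le d/4$, and $\delta>0$ denotes a sufficiently small constant.

**Lemma 3.** *Suppose that $Q$ has the margins of $P$. Suppose also that, within the closed band, $\Delta=F^Q-F$ vanishes outside $\{|s-s_0|\le2d,\ |t-s-L|\le d\}$, and that $E\Delta(U,V)^2\le\delta^2/n$. Then, with $P$-probability at least $1/2$, an honest upper limit is at least $\theta(Q^+)$. Likewise, with $P$-probability at least $1/2$, an honest lower limit is at most $\theta(Q^-)$.*

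*Proof.* Given the visits, an observation is a cell of a rectangular grid. By C4, $(U,V)$ is the only pair of visits at which $\Delta$ can be nonzero. So only the four cells meeting at $(U,V)$ change probability, each by $\pm\Delta(U,V)$.

When $\Delta(U,V)\ne0$, each of these cells contains a square of side $d$ in the neighborhood of C4. Its $P$-probability is thus at least $c_0d^2$.

The chi-squared divergence for one subject is therefore at most $C\delta^2/n$. The total variation distance between the two samples is at most $(e^{C\delta^2}-1)^{1/2}$, which is below $\frac12-\alpha$ for small $\delta$. The laws $Q^\pm$ generate the same data as $Q$. Applying honesty at $Q^+$ or $Q^-$ finishes the proof. ∎

We use perturbations of the form
$$\Delta(s,t)=\delta\,k(t-s-L)\,m(s),\qquad \partial_s\partial_t\Delta=\delta(-k''m+k'm'), \tag{S4}$$
with $k$ supported in $[-d,d]$. They have compact support, so they preserve total mass and both margins. By C4, $F+\Delta$ is a distribution function for small $\delta$, provided that $k'$ is bounded and $-k''$ is the sum of a nonnegative measure and a bounded function.

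*Proof of Theorem 4(a).* Let $\bar g$ be the mean of $W$ given $W\ge L-w$, with $\bar g=L$ if $p(w)=0$. Take
$$k(a)=w\,(a+L-\bar g)\,\chi(a/w).$$
Then $k'$ and $k''$ are bounded uniformly in $w$. Also $k'(0)=w$ and $0\le k(0)\le w^2$. Since $E\Delta(U,V)^2\le\delta^2w^2S(w)\le\delta^2/n$, Lemma 3 applies. It remains to show that $\theta(Q^+)\ge\theta^++cw$.

Integrating (S4) over $D_1\cap\{t_1\le s\}$ gives
$$A_1^Q(s)-A_1(s)=-\int_0^s(\partial_s\Delta)(u,u+L)\,du=\delta w\Lambda(s)-\delta k(0)m(s).$$
Since $h_1^Q=h_1-\delta k(0)m$, we also have $B_1^Q=B_1+\delta w\Lambda$. Hence
$$A_1^Q(s)-B_1^Q(x)\le A_1(s)-B_1(x)-\delta w\{\Lambda(x)-\Lambda(s)\}. \tag{S5}$$

Let $\Gamma$ be the distribution function of $Q^+$ minus that of $P^+$. On the band, $\Gamma=\Delta\ge-\delta w^2$. On $D_2$, $\Gamma=0$. On $D_1$, (2.1) and (S5) give
$$\Gamma(s,x+L)\ge\min\big[\{A_1(s)-B_1(x)\}_+,\ \delta w\{\Lambda(x)-\Lambda(s)\}\big]\ge0. \tag{S6}$$
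For small $w_0$, the right side equals $\delta w(x-s)$ on $\mathcal T$. Therefore
$$\rho(Q^+)-\rho^+\ge\delta wd^3/6-\delta w^2\ge cw .$$
The margins are unchanged, so the claim for $r$ follows.

For continuous margins, $\rho_S(Q^+)-\rho_S^+=12\iint\Gamma\,dF_1dF_2$. The product measure is at least a constant times Lebesgue measure on the chosen square. The same argument gives the claim for $\rho_S$.

For Kendall's tau with continuous margins,
$$\tau(Q^+)-\tau^+=4\int\Gamma\,d(P^++Q^+)\ge4\int_{D_1}\Gamma\,dQ^+-8\delta w^2 .$$
The restriction of $Q^+$ to $D_1$ is a quantile coupling. So $A_1^Q(s)=B_1^Q(x)$ at $Q^+$-almost every point $(s,x+L)$ of $D_1$. At such points, (S5) and (S6) give $\Gamma\ge\delta w\{\Lambda(x)-\Lambda(s)\}$. By Fubini's theorem,
$$\int_{D_1}\Gamma\,dQ^+\ge\delta w\int m\,h_1^Q\ge\delta wd\,(h_0-\delta w^2).$$
This proves (a) for small $w_0$.

*Proof of (b).* Take $k(a)=-(a+w)_+\,\chi(a/d)$. Then $-k''$ is a unit point mass at $-w$ plus a uniformly bounded function, so $Q$ is a probability law. Also $E\Delta(U,V)^2\le\delta^2w^2p(w)\le\delta^2/n$.

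Here $\Delta\le0$ and $h_1^Q=h_1+\delta wm$. By (2.1), the distribution function of $Q^-$ is at most $F^-$ everywhere. It is smaller by $\delta w$ at $(s,x+L)$ for $(s,x)\in\mathcal T$. Hence $\rho(Q^-)\le\rho^--\delta wd^2/2$. The margins are unchanged, so Lemma 3 proves (b).

*Proof of (c).* Reduce $d$ so that the assumed inequality for $h_1$ holds on $[s_0-d,s_0+d]$, and take $\delta\le c_0$. The construction in (b) with $w=0$ gives a law $P'\in\mathcal I(P)$. This law puts mass at least $\delta\,du$ on the segment $\{(u,u+L):|u-s_0|\le d\}$.

Form $Q$ from $P'$ by moving the mass $\delta\,du$ from $(u,u+L)$ to $(u,2s_0-u+L)$, for $|u-s_0|\le w$. The margins do not change. The distribution function decreases by at most $\delta w$, and only in the square of half-side $w$ around $(s_0,s_0+L)$. So Lemma 3 applies.

For $|u-s_0|\le d$,
$$h_1^Q(u)=h_1(u)+\delta(w-|u-s_0|)_+\ge h_1(s_0)+\delta w .$$
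The infimum in (2.1) therefore rises by at least $\delta w$ whenever $s_0-d\le s\le s_0\le x\le s_0+d$, and it decreases nowhere. Thus $\rho(Q^-)\le\rho^--\delta wd^2$, which proves (c).

All the laws used have the margins of $P$, which proves the last assertion of the theorem. ∎

*Proof of Corollary 1.* In the third row,
$$p(w)\asymp w^\beta,\qquad S(w)\asymp w^{2+\beta},\qquad q(w)\asymp w^{\max(\beta,1)}.$$
The first row is the case $\beta=1$. In the second row, $p(w)\asymp1$, $S(w)\asymp w^3$ and $q(w)\asymp w$.

Apply Theorem 3 with $w_1=w_2$ a large multiple of the upper-limit entry, and with $w_3$ a large multiple of the lower-limit entry. Apply Theorem 4 with small multiples of the same entries. ∎

For the scheduled design in Section 3, $S(w)=0$ when $w<L/J$. When $L/J\le w\le L/2$, we have $S(w)\asymp w^3$ and $q(w)\asymp w$. The same substitution gives the order $J^{-1}+n^{-1/5}$.
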